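# Outer Bounds and Counterexamples for Secure Reconstruction in Distribution-Preserving Integrated Sensing and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the inner bound of Chen, Oechtering, Boche, Skoglund and Luo for distribution-preserving sensing and communication against a henchman can be improved. Alphabets are finite, and distortions lie in $[0,1]$ and are constrained in expectation. For a positive henchman rate different from the common randomness rate, we prove a single-letter outer bound for every memoryless channel with noncausal state information.

In four cases the outer bound reduces to the inner bound, amended by a random choice among codes and by an estimator that may use the auxiliary variable. The cases are: no state information, a henchman rate below the common randomness rate, a deterministic main channel, and communication at the largest rate compatible with the sensing distortion. This gives the capacity in those cases when the common randomness suffices to preserve the distribution. The random choice raises the eavesdropper's distortion by at most $1/4$. This constant is sharp, and the example showing it disproves the secure capacity formula stated by those authors for deterministic channels.

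Outside the four cases the amended bound can fail by an unbounded amount. For a $q$-ary memory with noisy defects, no common randomness and a sufficiently small henchman rate, it allows at most one bit per use at a secrecy level where the capacity is $\frac14\log q+O(\log\log q)$.

## I. Introduction

An integrated sensing and communication (ISAC) system uses one waveform to carry data and to probe its environment. Whoever receives the waveform may therefore learn what has been sensed. To judge a scheme that protects the sensing result, one needs limits that hold for all codes.

In [3], the capacity-distortion tradeoff was found for a transmitter that estimates the channel state from an echo. Chen, Oechtering, Boche, Skoglund and Luo [1] required the estimate to have the distribution of the state. They also protected it against an eavesdropper helped by a rate-limited henchman, gave an inner bound, and stated a capacity formula for deterministic channels. Our statement numbers refer to [1]; we have not compared them with the journal version [2].

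The henchman was introduced by Schieler and Cuff [4] for the Shannon cipher system. In their converse he discloses the key, and the receiver's reconstruction then serves as side information for lossy compression. For the Gel'fand–Pinsker channel [5], Merhav and Shamai [6] solved state masking when leakage is measured by mutual information. Le Treust and Bloch [7, Theorem III.3] solved it when secrecy is measured by distortion, for causal state information and without a henchman.

This paper gives a converse for the secure model of [1] over arbitrary finite memoryless channels. A general channel code supplies no auxiliary codeword for the attack of [4] to use, so we construct one from the outputs and a few state symbols. We then measure two gaps in the inner bound. The first comes from randomizing over codes, and its worst-case size is exactly $1/4$. The second comes from coding across state symbols, and it is unbounded in rate. It also shows that the formula of [7] does not extend to noncausal state information by substituting the Gel'fand–Pinsker rate.

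## II. Model and Results

All alphabets are finite and logarithms are to base two. The pairs $(S_{e,i},S_i)$ are i.i.d. with law $P_{S_eS}$, and the channel $P_{YZ|XS}$ is memoryless. The distortion measure $d:\mathcal S\times\mathcal S\to[0,1]$ is averaged over the block. We write $V=(S_e,S,X,Y,Z,\hat S)$. The common randomness rate $R_c$ and the henchman rate $R_E$ are fixed.

**Definition 1.** A code of length $n$ consists of

- a uniform message $M\in\mathcal M$ and a uniform key $\Gamma$ with at most $2^{nR_c}$ values, independent of each other and of the states;
- a stochastic encoder $(M,\Gamma,S_e^n)\mapsto X^n$;
- a decoder $\hat M=g(Y^n,\Gamma)$;
- a stochastic estimator $(\Gamma,X^n,S_e^n,Z^n)\mapsto\hat S^n$.

We put $K=(M,\Gamma)$. The henchman sees $(\hat S^n,Y^n,\Gamma)$ and sends $nR_E$ bits to an eavesdropper who sees $Y^n$. As in [4, Proposition 1], their best distortion is
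$$\Delta_n=\min_{\mathcal L}\ \mathbb E\min_{s^n\in\mathcal L(Y^n)}d(\hat S^n,s^n),$$
where each list $\mathcal L(y^n)$ has at most $2^{nR_E}$ entries.

**Definition 2.** A nonnegative triple $(R,D,D_E)$ is achievable if some sequence of codes has $\Pr\{\hat M\ne M\}\to0$, $P_{\hat S^n}=P_S^n$, and
$$\liminf\tfrac1n\log|\mathcal M|\ge R,\qquad \limsup\mathbb E\,d(S^n,\hat S^n)\le D,\qquad \liminf\Delta_n\ge D_E .$$

Let $\mathcal P$ be the set of laws of $(U,V)$, with $U$ finite, of the form
$$P_{S_eS}\,P_{UX|S_e}\,P_{YZ|XS}\,P_{\hat S|UXS_eZ},\qquad P_{\hat S}=P_S .$$
For side information $W$ let
$$\mathsf D(r,P_{\hat SW})=\min\{\mathbb E\,d(\hat S,\hat S_E): I(\hat S;\hat S_E|W)\le r\},$$
with value $\infty$ for $r<0$. Convexity in $r$ gives
$$\mathsf D(r',\cdot)\le \mathsf D(r,\cdot)+1-r'/r,\qquad 0\le r'\le r,\quad r>0. \tag{1}$$
For $P\in\mathcal P$ define
$$\rho(P)=I(U;Y)-I(U;S_e),\qquad \delta(P)=\mathbb E\,d(S,\hat S),$$
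$$\pi(P)=\min\{\mathsf D(R_E,P_{\hat SY}),\ \mathsf D(R_E-R_c,P_{\hat SUY})\}.$$

The inner bound [1, Theorem 3] is as follows. Suppose that the estimator in $P\in\mathcal P$ does not depend on $U$ and that
$$I(U;\hat S)-I(U;Y)\le R_c . \tag{2}$$
Then every nonnegative triple with $R\le\rho(P)$, $D\ge\delta(P)$ and $D_E\le\pi(P)$ is achievable.

Let $\mathcal R$ be the set of nonnegative triples for which there are finitely many $P_j\in\mathcal P$, and weights $\lambda_j>0$ summing to one, such that
$$R\le\min_j\rho(P_j),\qquad D\ge\sum_j\lambda_j\delta(P_j),\qquad D_E\le\sum_j\lambda_j\pi(P_j). \tag{3}$$
This set contains the inner bound.

Let $\bar\rho(P)$ be the maximum of $\rho$ over all $P_{U|S_eX}$, with $P_{S_eX}$ held fixed. For $0<\tau\le1$ put $r_\tau=R_E-R_c-\tau\log|\mathcal S_e|$ and
$$\rho_\tau=\tau\rho+(1-\tau)\bar\rho,\qquad \pi_\tau(P)=\min\{\mathsf D(R_E,P_{\hat SY}),\ \mathsf D(r_\tau,P_{\hat SUY})\}.$$

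**Theorem 1 (Outer bound).** *Let $R_E>0$, $0<\tau\le1$ and $r_\tau\neq0$. Every achievable triple satisfies (3), for some $P_j\in\mathcal P$ and weights $\lambda_j$, with $\rho_\tau$ and $\pi_\tau$ in place of $\rho$ and $\pi$.*

The parameter $\tau$ is the fraction of $S_e^n$ that the henchman discloses along with the key. He need not observe these symbols, because the list can run through all their values.

*Sketch of the proof:* Replace the outputs by state symbols, a few at a time and in random order. At each stage, label each position by the conditional law of its output given most of the other positions. The Gel'fand–Pinsker rates of these labels average to about $R$ or more, and none exceeds $\bar\rho$. Hence some stage in the first fraction $\tau$ has $\rho_\tau\ge R$, up to a small error. The eavesdropper uses the labels of that stage as side information. The full proof is in Appendix A.

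### A. Capacity-Achieving Cases

Let $C(D)=\max\{\rho(P):P\in\mathcal P,\ \delta(P)\le D\}$. This is the largest rate at sensing distortion $D$ when common randomness is unlimited and no secrecy is required.

**Theorem 2 (Capacity).** *Let $R_E>0$ and $R_E\ne R_c$. An achievable triple belongs to $\mathcal R$ in each of the following cases:*

*(a) the encoder has no state information, that is, $|\mathcal S_e|=1$;*

*(b) $R_E<R_c$;*

*(c) the main channel is deterministic, $Y=y(X,S_e)$;*

*(d) $R=C(D)$.*

*Conversely, a triple in $\mathcal R$ is achievable if its laws $P_j$ satisfy (2). All of $\mathcal R$ is achievable if $R_c\ge H(S)$ or if the main channel is deterministic.*

Cases (b) and (d) put no restriction on the channel or the state information. The proof is in Appendix B.

### B. Gain from Randomizing over Codes

The weights in (3) select one code for the whole block. This differs from time sharing, under which the henchman can spend his bits on whichever segment needs them.

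**Theorem 3 (Sharp gap).** *Let $R_E>0$ and $R_E\ne R_c$. For every triple in $\mathcal R$ there is a single $P\in\mathcal P$ with*
$$R\le\rho(P),\qquad D\ge\delta(P),\qquad D_E\le\pi(P)+\tfrac14 .$$
*In particular this holds for achievable triples in cases (a)–(d). In none of these cases can $1/4$ be replaced by a smaller universal constant.*

*Proof.* Let $J$ have law $(\lambda_j)$, and let $(U,V)\sim P_j$ given $J=j$. Let $P$ be the resulting law with auxiliary variable $(J,U)$. Then $P\in\mathcal P$ and $\delta(P)\le D$. Since $J$ is independent of $S_e$, we have $\rho(P)\ge\sum_j\lambda_j\rho(P_j)\ge R$.

Let $(W,r)$ be $(Y,R_E)$ or, if $R_E>R_c$, $((U,Y),R_E-R_c)$. Take an optimal test channel of rate $r$ with side information $(J,W)$, and put $r_j=I(\hat S;\hat S_E|W,J=j)$. Then $\sum_j\lambda_jr_j\le r$. By (1) and the inequality $1-1/x\le x/4$,
$$\mathsf D(r,P_{j,\hat SW})\le\mathsf D(r_j,P_{j,\hat SW})+\frac{r_j}{4r}.$$
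Averaging gives $\sum_j\lambda_j\mathsf D(r,P_{j,\hat SW})\le\mathsf D(r,P_{\hat SJW})+\frac14$. Also $\mathsf D(r,P_{\hat SJY})\le\mathsf D(r,P_{\hat SY})$. Therefore $\sum_j\lambda_j\pi(P_j)\le\pi(P)+\frac14$. Sharpness follows from the next example. ∎

**Example 1.** Let $S$ be uniform on $q\ge32$ letters, let $X$ be binary, and let $Y=Z=(X,S)$. Use Hamming distortion, $D=\frac12$ and $R_E=1+\frac12\log q$. If $\delta(P)\le\frac12$, Fano's inequality gives $H(\hat S|Y)\le R_E$, so $\pi(P)=0$.

Now send one uncoded bit per use, and let the estimator toss one fair coin. On heads it outputs $S^n$, and on tails it outputs an independent uniform sequence. The distribution is preserved, and the expected sensing distortion is below $\frac12$. If $\Delta$ is the eavesdropper's expected distortion given tails, Fano's inequality gives $R_E\ge\log q-1-\Delta\log q$. Hence
$$(R,D,D_E)=\Big(1,\ \frac12,\ \frac14-\frac1{\log q}\Big)$$
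is achievable for every $R_c$. A constant $S_e$ gives case (a), a large $R_c$ gives (b), and $S_e=S$ gives (c). Case (d) holds because $C(\frac12)=1$.

**Remark 1.** Corollary 4 of [1] asserts that a single law describes the secure capacity region of a deterministic channel. In Example 1 it would force $D_E=0$, so it is false. Its proof uses concavity of $\mathsf D(r,P)$ in $P$, which the same example refutes; see [8] for earlier results on the failure of concavity of rate-distortion functions. Theorem 2(c) gives the corrected region. The proof of [1, Theorem 3] does not use that step.

**Remark 2.** The gain in Example 1 relies on distortion being constrained in expectation, as it is in [1]. Also, Theorem 1 does not account for the common randomness needed to preserve the distribution. We do not claim that (2) is necessary.

## III. Defective Memory Example

This section shows that some restriction such as (a)–(d) is needed. The channel is a noisy $q$-ary version of a memory with defects [12], and the secret is the location of the defects.

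Let $L=\log q$, and let $S=S_e=(\Theta,A)$ be uniform on $\{0,1\}\times\mathbb Z_q$. The input lies in $\mathbb Z_q$, and
$$Z=Y=\begin{cases}X,&\Theta=1\quad\text{(free cell)},\\ A+N,&\Theta=0\quad\text{(defective cell)}.\end{cases}$$
An independent fair coin decides whether $N$ is zero or uniform on $\mathbb Z_q$. The distortion is $d((\theta,a),(\theta',a'))=\mathbb 1\{\theta\ne\theta'\}$. We take $D=0$. The estimator $\hat S^n=S_e^n$ attains this and preserves the distribution without common randomness.

**Theorem 4.** *For this channel let $0\le R_c\le R_E$.*

*(i) Every $(R,0,D_E)\in\mathcal R$ satisfies $R\le\frac{1-2D_E}{2}L+\frac12$.*

*(ii) Every achievable $(R,0,D_E)$ satisfies $R\le\frac{1-D_E}{2}L+1$.*

*(iii) For $0\le\beta\le\frac12$, a nonnegative triple $(R,0,D_E)$ is achievable if*
$$R\le\frac{1-\beta}{2}L-2\log\lceil L\rceil-1,\qquad D_E\le\beta-\sqrt{2R_E}.$$

Take $R_E\le1/(8L^2)$ and $D_E=\frac12-\frac1{2L}$. Then $\mathcal R$, and hence the inner bound of [1], allows at most one bit per use. The capacity is $L/4+O(\log L)$.

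Alternatively, fix $R=xL$ with $0<x<\frac12$, and let $q\to\infty$ and $R_E\to0$. The best eavesdropper distortion tends to $\min\{\frac12,1-2x\}$, whereas $\mathcal R$ gives at most $\frac12-x$ in the limit.

*Sketch of the proof:* A Gel'fand–Pinsker codeword predicts the outputs, so a wrong prediction exposes a defect. We instead pair each defective cell with a free cell and store a symbol in the sum of their outputs. A corrupted sum does not show which of the two cells caused it. The full proof is in Appendix C.

## Appendix A: Proof of Theorem 1

We begin with continuity and compactness. For $r>0$, Lagrange duality gives
$$\mathsf D(r,P_{\hat SW})=\max_{0\le\mu\le1/r}\Big\{\min_{P_{\hat S_E|\hat SW}}\big[\mathbb E\,d(\hat S,\hat S_E)+\mu I(\hat S;\hat S_E|W)\big]-\mu r\Big\}.$$
So $\mathsf D(r,\cdot)$ is continuous on each fixed alphabet. The function $\bar\rho$ equals $H(Y)-H(S_e)$ plus the upper concave envelope of $H(S_e)-H(Y)$ on the simplex of laws $P_{S_eX}$. It is therefore continuous too.

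For $W=(U,Y)$ and a maximizing $\mu$, the inner minimum above is an average over $u$. By Carathéodory's theorem we can reweight $U$ onto at most $|\mathcal V|+2$ values while preserving this average, $P_V$ and $H(S_e|U)-H(Y|U)$. The new law lies in $\mathcal P$, has the same $\rho,\bar\rho,\delta$, and has no smaller $\mathsf D(r,P_{\hat SUY})$. Likewise, three laws $P_j$ suffice in (3). Thus we may pass to limits in the conditions of Theorem 1, and $\mathcal R$ is closed when $0<R_E\ne R_c$.

A *rule* is a map that computes a sequence $U^n$ from $K$, $Y^n$ and the symbols of $S_e^n$ in a fixed set of at most $\tau n$ positions.

**Lemma 1.** *Fix $\epsilon>0$ and a sequence of codes achieving $(R,D,D_E)$. There are a finite alphabet $\mathcal U$ and, for each $n$, polynomially many rules with values in $\mathcal U^n$, such that the following holds with probability tending to one. The message is decoded correctly, and for at least one rule the type of $(U^n,V^n)$ is within $o(1)$ of some $P\in\mathcal P$ with $\rho_\tau(P)\ge R-\epsilon$.*

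The proof combines the telescoping argument of [5], conditioning on an event as in [9], and the use of randomly chosen observations to weaken correlations as in [10].

*Proof.* Let $m$ be a large integer and $k=m^2$. Choose a finite set $\mathcal U$ of distributions on $\mathcal Y$ and a quantizer $p\mapsto[p]\in\mathcal U$ such that $p(y)\le2^{1/m}[p](y)$ for all $y$. Rounding up to a fine grid and normalizing gives one.

Call an event $\mathcal E$, determined by $(K,V^n)$, *admissible* if $\Pr(\mathcal E)\ge(n+1)^{-|\mathcal V|-1}$ and, on $\mathcal E$, decoding is correct and $V^n$ has one fixed type $T$. All $o(1)$ terms below are uniform over such events for fixed $m$. In Steps 1–3, probabilities and entropies are conditioned on an admissible $\mathcal E$.

*Step 1: The endpoints.* Put $c_T=H_T(Y)-H_T(S_e)$, and let $N_\Gamma$ be the number of keys. Before conditioning, each value of $(K,S_e^n)$ occurring in $\mathcal E$ has probability at most $2^{-nH_T(S_e)}/(|\mathcal M|N_\Gamma)$. Hence
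$$H(K,S_e^n)\ge\log(|\mathcal M|N_\Gamma)+nH_T(S_e)-O(\log n).$$
Correct decoding gives $H(K,Y^n)=H(\Gamma,Y^n)\le\log N_\Gamma+nH_T(Y)$. Therefore
$$\tfrac1nH(S_e^n|K)-\tfrac1nH(Y^n|K)\ge R-c_T-o(1). \tag{4}$$

*Step 2: The labels.* Give the positions i.i.d. uniform colors $\chi_i\in\{1,\dots,k\}$, independent of everything else. For a set $\mathcal A$ of colors, let $Y_{\mathcal A}$ be the outputs at the positions with those colors. Define $S_{e,\mathcal B}$ in the same way. For disjoint $\mathcal A,\mathcal B$ of sizes $a,b$, put
$$h(a,b)=\frac1nH(Y_{\mathcal A},S_{e,\mathcal B}|K,\chi),\qquad 
\phi(a,b)=\frac1n\sum_iH(Y_i|K,\chi^{-i},Y_{\mathcal A}^{-i},S_{e,\mathcal B}^{-i}),$$
where $-i$ deletes position $i$. By symmetry these quantities depend only on $a$ and $b$.

Let $a+b\le k-1$. For each color $j$, fix disjoint sets $\mathcal A_j,\mathcal B_j$ of sizes $a,b$ that avoid $j$, with $\mathcal B_j\subseteq\{1,\dots,b+1\}$. Put $G_j=(K,\chi,Y_{\mathcal A_j},S_{e,\mathcal B_j})$. Label each position $i$ of color $j$ by
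$$U_i=\big[\Pr\{Y_i=\cdot\mid G_j\}\big],$$
with an arbitrary choice on null values of $G_j$. Let $T_{a,b}$ be the random type of $(U^n,V^n)$.

Empirical conditional entropy is at most cross entropy, so
$$\mathbb E\,H_{T_{a,b}}(Y|U)\le-\frac1n\sum_i\mathbb E\log U_i(Y_i)\le\phi(a,b)+\frac1m .$$
A joint entropy is at least the sum of the entropies of each coordinate given the others. Applied to the outputs of color $j$, this gives
$$k[h(a+1,b)-h(a,b)]=\frac knH(Y_{\{j\}}|G_j)\ge\phi(a+1,b).$$

Let $n_j$ be the number of positions of color $j$, and let $T^{(j)}$ be the type of $(U,S_e)$ on them. Their labels are functions of $G_j$. Given $G_j$ and $T^{(j)}$, the sequence $S_{e,\{j\}}$ thus has at most $2^{n_jH_{T^{(j)}}(S_e|U)}$ values. It follows that
$$H(S_{e,\{j\}}|G_j)\le\mathbb E[n_jH_{T^{(j)}}(S_e|U)]+O(\log n).$$
Summing over $j$ and using concavity of conditional entropy,
$$k[h(a,b+1)-h(a,b)]\le\mathbb E\,H_{T_{a,b}}(S_e|U)+o(1).$$
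Since $\rho(T_{a,b})=c_T+H_{T_{a,b}}(S_e|U)-H_{T_{a,b}}(Y|U)$, these bounds give
$$\mathbb E\,\rho(T_{a,b})\ge c_T+k[h(a,b+1)-h(a+1,b)]-[\phi(a,b)-\phi(a+1,b)]-\frac1m-o(1). \tag{5}$$

*Step 3: Telescoping in two directions.* Average (5) over
$$\mathcal J=\{(k-l-b,\ b):1\le l\le m,\ 0\le b\le k-m-1\}.$$
For fixed $l$, the differences of $h$ sum to
$$h(m-l+1,k-m)-h(k-l+1,0)\ge h(0,k)-h(k,0)-\frac mk\log|\mathcal S_e|.$$
For fixed $b$, the $m$ differences of $\phi$ sum to at most $\log|\mathcal Y|$. The quantity $h(0,k)-h(k,0)$ is bounded and equals the left side of (4). Thus the average of $\rho(T_{a,b})$ over $\mathcal J$ has mean at least $R-O(1/m)-o(1)$.

That average never exceeds $\log|\mathcal Y|$. By the reverse Markov inequality,
$$\frac1{|\mathcal J|}\sum_{(a,b)\in\mathcal J}\rho(T_{a,b})\ge R-O(1/m) \tag{6}$$
with probability at least some $\kappa>0$ independent of $\mathcal E$ and of the large integer $n$.

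With probability tending to one, the first $\lfloor\tau k\rfloor-1$ colors occupy at most $\tau n$ positions. Fix a coloring with this property for which (6) has probability at least $\kappa/2$. The labelings with $b\le\lfloor\tau k\rfloor-2$ are now rules.

*Step 4: The types are close to $\mathcal P$.* Let $Q(s,y,z|s_e,x)=P_{S|S_e}(s|s_e)P_{YZ|XS}(y,z|x,s)$. A law $P$ on $\mathcal U\times\mathcal V$ lies in $\mathcal P$ exactly when its $S_e$ and $\hat S$ marginals are the prescribed ones and
$$P(u,s_e,x,s,y,z)=P(u,s_e,x)\,Q(s,y,z|s_e,x),$$
$$P(u,s_e,x,z,\hat s,s,y)=P(u,s_e,x,z,\hat s)\,Q(s,y|s_e,x,z).$$

Consider the fixed labelings under the original, unconditioned law. The labels of color $j$ are determined by $K$, $S_e^n$ and the outputs of the other colors. Moreover:

- Given these variables and $X^n$, the triples $(S_i,Y_i,Z_i)$ of color $j$ are independent, with laws $Q(\cdot|S_{e,i},X_i)$.
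- Given also $Z^n$ and $\hat S^n$, the pairs $(S_i,Y_i)$ of color $j$ are independent, with laws $Q(\cdot|S_{e,i},X_i,Z_i)$.
- Each of the sequences $S_e^n$ and $\hat S^n$ is i.i.d.

Apply Hoeffding's inequality to each color. Every $T_{a,b}$ then satisfies the defining equations to within $n^{-1/3}$, except with probability $e^{-\Omega(n^{1/3})}$. This probability still vanishes after conditioning on $\mathcal E$. Off the exceptional event, compactness puts each $T_{a,b}$ within $o(1)$ of some $P_{a,b}\in\mathcal P$.

On $\mathcal E$ all the $T_{a,b}$ have the same $V$-marginal, so the values $\bar\rho(P_{a,b})$ agree to within $o(1)$. The pairs with $b\le\lfloor\tau k\rfloor-2$ form a fraction $\tau+O(1/m)$ of $\mathcal J$. Among their laws $P_{a,b}$, let $P$ have the largest $\rho$. Bound the other terms of (6) by $\bar\rho(P)+o(1)$. This gives
$$\tau\rho(P)+(1-\tau)\bar\rho(P)\ge R-O(1/m)-o(1)\ge R-\epsilon$$
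when $m$, and then $n$, are large. So at most $|\mathcal J|$ rules give the conclusion of the lemma on at least a fraction $\kappa/3$ of any admissible event.

*Step 5: Exhaustion.* For each type $T$, start with the event that decoding is correct and $V^n$ has type $T$. Apply Steps 1–4, remove the part on which the rules succeed, and repeat while the remainder is admissible. This takes $O(\log n)$ rounds for each of at most $(n+1)^{|\mathcal V|}$ types. The probability left over is at most $\Pr\{\hat M\neq M\}+1/(n+1)$. ∎

We also use the conditional type covering lemma.

**Lemma 2 ([4, Lemma 4]).** *Fix a finite alphabet $\mathcal W$ and $r,\epsilon>0$, and let $n$ be large. For every joint type $T_{\hat SW}$ and every $w^n$ of type $T_W$, there is a codebook of at most $2^{nr}$ sequences with the following property. Every $\hat s^n$ having joint type $T_{\hat SW}$ with $w^n$ is within distortion $\mathsf D(r,T_{\hat SW})+\epsilon$ of a codeword.*

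*The attack.* Fix a small $\epsilon>0$. Given $y^n$, the eavesdropper lists two families of codebooks from Lemma 2.

1. For every joint type, he lists a codebook of rate $R_E-\epsilon$ with side information $y^n$.
2. If $r_\tau>0$, he runs through every key $\gamma$, every rule, and every value of the state symbols that the rule uses. He computes $u^n$ using the message $g(y^n,\gamma)$. For every joint type, he lists a codebook of rate $r_\tau-\epsilon$ with side information $(u^n,y^n)$.

The list has at most $\mathrm{poly}(n)\,2^{n(R_E-\epsilon)}\le2^{nR_E}$ entries for large $n$.

On the event of Lemma 1, let $P$ be the law it provides. The sensing distortion is $\delta(P)+o(1)$. By (1) and continuity, the distortion of the list is at most $\pi_\tau(P)+O(\epsilon)+o(1)$. Averaging over this event gives a finite mixture with
$$\rho_\tau(P_j)\ge R-\epsilon,\qquad\sum_j\lambda_j\delta(P_j)\le D+o(1),\qquad\sum_j\lambda_j\pi_\tau(P_j)\ge D_E-O(\epsilon)-o(1).$$
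Reduce the mixture to three laws with bounded alphabets. Letting $n\to\infty$ and then $\epsilon\to0$ proves Theorem 1 by compactness. ∎

## Appendix B: Proof of Theorem 2

*Converse.* Apply Theorem 1 with some $\tau$ for which $r_\tau\ne0$.

(a) Take $\tau=1$. Then $\rho_\tau=\rho$ and $\pi_\tau=\pi$.

(b) Both $\pi_\tau$ and $\pi$ equal $\mathsf D(R_E,P_{\hat SY})$, which depends only on $P_V$. Replace each $P_j$ by $P_{j,V}P_{U|S_eX}$, with $P_{U|S_eX}$ attaining $\bar\rho(P_j)$. This law lies in $\mathcal P$ and has $\rho=\bar\rho(P_j)\ge R$.

(c) We always have $\rho\le I(U;Y|S_e)\le H(Y|S_e)$. Keep $P_{j,V}$ and set $U=Y$, which is allowed because $Y$ is a function of $(X,S_e)$. The new law has $\rho=H(Y|S_e)\ge\rho_\tau(P_j)$ and $\pi=\mathsf D(R_E,P_{j,\hat SY})\ge\pi_\tau(P_j)$.

(d) By (b) we may assume $R_E>R_c$. Take $\tau$ small enough that $r_\tau>0$. The function $C$ is nondecreasing, and it is concave by the mixture construction in the proof of Theorem 3. Hence
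$$R\le\rho_\tau(P_j)\le\bar\rho(P_j)\le C(\delta(P_j)),\qquad\sum_j\lambda_jC(\delta(P_j))\le C(D)=R.$$
All these inequalities are therefore equalities. Since $\tau>0$, we get $\rho(P_j)=R$ for every $j$. By (1), $\pi_\tau\le\pi+\tau\log|\mathcal S_e|/(R_E-R_c)$. Let $\tau\to0$ and use the closedness of $\mathcal R$.

*Achievability.* First take a single $P\in\mathcal P$ satisfying (2). Apply [1, Theorem 3] to the channel whose input is $(U,X)$ and which ignores $U$. The resulting estimator uses $U^n$. Ours draws a substitute from the conditional law of $U^n$ given $(\Gamma,X^n,S_e^n)$. Since $U^n-(\Gamma,X^n,S_e^n)-(S^n,Y^n,Z^n)$ is a Markov chain, the law of $(S^n,Y^n,\hat S^n)$ is unchanged.

For a mixture, the encoder privately draws $J$ with law $(\lambda_j)$. If $R>0$, it sends $J$ in a prefix of length $\lceil\sqrt n\rceil$ using a code for $P_1$. If $R=0$, no prefix is needed. It then uses a code for $P_J$ designed for a henchman rate slightly above $R_E$. The key is split between the two parts, and the estimator resamples $J$ as above.

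Given $J$, the estimate has law $P_S^n$ and the two parts are independent. Revealing $J$ can only help the eavesdropper. Since $\pi$ is continuous in $R_E$ for $R_E\ne R_c$, the triple in (3) is achievable.

Finally, (2) always holds if $R_c\ge H(S)$. For a deterministic main channel, the replacement $U=Y$ lowers neither $\rho$ nor $\pi$, and it gives $I(U;\hat S)\le H(Y)=I(U;Y)$. ∎

## Appendix C: Proof of Theorem 4

*A one-letter inequality.* Let $U$ be a finite variable such that the noise and its coin are independent of $(U,\Theta,A,X)$. Put $\eta=H(A|U,\Theta=0)$. Let $p_e$ be the least error probability in guessing $\Theta$ from $(U,Y)$. We claim that
$$H(Y|U)\ge\frac\eta2+p_eL-\frac12 . \tag{7}$$

Let $P_\theta$ be the law of $(U,Y)$ given $\Theta=\theta$, and put $H_\theta=H(Y|U,\Theta=\theta)$. Conditioning on the coin gives $H_0\ge(\eta+L)/2$. The two laws overlap in mass $2p_e$, so
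$$P_\theta=2p_eP_*+(1-2p_e)P_\theta'$$
for some laws $P_*,P_0',P_1'$. Let $H_*$ be $H(Y|U)$ under $P_*$. Then
$$H_1\ge2p_eH_*,\qquad H_0\le2p_eH_*+(1-2p_e)L+1 .$$
Thus $H(Y|U)\ge\frac12(H_0+H_1)\ge H_0-(\frac12-p_e)L-\frac12$, which gives (7).

*Proof of (i).* For $P\in\mathcal P$ we have $I(U;S_e)\ge I(U;A|\Theta)\ge(L-\eta)/2$. With $H(Y)\le L$ and (7), this gives
$$\rho(P)\le(\tfrac12-p_e)L+\tfrac12 .$$
Since $D=0$, under every $P_j$ in (3) the first component of $\hat S$ equals $\Theta$. Since $R_E\ge R_c$, we have $\pi(P_j)\le\mathsf D(0,P_{j,\hat SUY})=p_e$. Some $j$ has $\pi(P_j)\ge D_E$, and (i) follows.

*Proof of (ii).* Let $\beta_n$ be the average over $i$ of the least error probability in guessing $\Theta_i$ from $(K,Y^n)$. The eavesdropper can list one sequence for each key, by decoding with that key and guessing each $\Theta_i$ optimally. The decoding error and the sensing distortion vanish, so $\liminf\beta_n\ge D_E$.

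Let $\mathcal I$ contain each position independently with probability $t$, and put
$$F(t)=\tfrac1nH(Y_{\mathcal I}|K,\mathcal I).$$
Let $I$ be an independent uniform position, and let $U=(I,K,\mathcal I\setminus\{I\},Y_{\mathcal I\setminus\{I\}})$. Variables without a subscript refer to position $I$. Differentiating the polynomial $F$, as in the area theorem [11], gives $F'(t)=H(Y|U)$. Here $p_e\ge\beta_n$, so (7) yields
$$F'(t)\ge\frac\eta2+\beta_nL-\frac12 . \tag{8}$$

Let $B_i=A_i$ at a defective cell, and let $B_i$ be a blank symbol at a free cell. The sequence $B^n$ is independent of $(K,\mathcal I)$ and has entropy $n(1+L/2)$. Each defective cell in $\mathcal I$ contributes independent noise of entropy at least $L/2$. Therefore
$$\tfrac1nH(B^n,Y_{\mathcal I}|K,\mathcal I)\ge1+\frac L2+\frac{tL}4 .$$
By subadditivity, the left side is at most
$$F(t)+(1-t)H(B|U)+tH(B|U,Y).$$
Revealing $\Theta$ gives $H(B|U)\le1+\eta/2$. Revealing $\Theta$ and the coin gives $H(B|U,Y)\le2+\eta/4$. With $w=1-t/2$, these bounds give
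$$F+\frac{w\eta}2\ge L-\frac{wL}2-t .$$
Eliminate $\eta$ using (8), and note that $t+w/2\le\frac54$:
$$F+wF'\ge L-\tfrac54-w(\tfrac12-\beta_n)L .$$
The left side equals $w^3(F/w^2)'$. Also $F(0)=0$, $\int_0^1w^{-3}dt=3$ and $\int_0^1w^{-2}dt=2$. Dividing by $w^3$ and integrating gives
$$4F(1)\ge2(1+\beta_n)L-\tfrac{15}4 .$$
Fano's inequality gives $R\le L-F(1)+o(1)$, and (ii) follows.

*Proof of (iii).* Use $\hat S^n=S_e^n$ and no key. A fraction $1-2\beta$ of the cells is used directly. On these cells the channel adds a noise that is zero or uniform with equal probability, so its capacity is at least $L/2-1$.

Divide the other cells into blocks of length $k=\lceil L\rceil^2$. To send a word $c\in\mathbb Z_q^k$ in a block, the encoder draws a uniformly random maximum matching between the defective and the free cells. Put $A_i'=A_i-c_i$.

- A free cell $j$ matched to a defective cell $i$ is given $X_j=c_j-A_i'$.
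- An unmatched free cell $j$ is given $X_j=A_j$.

Let $\Xi=Y^k-c$. On a matched pair, $(\Xi_i,\Xi_j)=(A_i'+N_i,-A_i')$ has law $q^{-1}P_N(\xi_i+\xi_j)$, which is symmetric in the two cells. On an unmatched cell of either kind, $\Xi_i$ is uniform. Given $c$, $\Theta^k$ and the matching, different pairs and unmatched cells are independent. Hence the conditional law of $\Xi$ depends only on the matching, viewed as a set of unordered pairs.

*Rate.* The blocks form a memoryless additive-noise channel $c\mapsto c+\Xi$. The number $\nu$ of unmatched cells equals $|\sum_i(2\Theta_i-1)|$, so $\mathbb E\nu^2=k$ and $\mathbb E\nu\le\sqrt k$. There are at most $k^k$ matchings, and $H(N)\le1+L/2$. Thus
$$H(\Xi)\le k\log k+\mathbb E\Big[\frac{k-\nu}2\Big(\frac{3L}2+1\Big)+\nu L\Big]\le k\Big(\frac{3L}4+\log k+1\Big).$$
The capacity per cell is at least $L/4-\log k-1$. Ordinary channel codes on the two parts give the rate in (iii).

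*Secrecy.* Reveal to the eavesdropper the message, the unordered matchings and the states of the directly used cells. Call each matched pair a group, and also the set of unmatched cells of each block.

Each nonempty group has two possible patterns of $\Theta$, and they are complementary. All patterns consistent with a matching admit the same number of maximum matchings, and they give the same law of $\Xi$. So, given $Y^n$ and the revealed variables, the groups' patterns are selected by independent fair signs $\sigma_\ell$.

Let $\nu_\ell$ be the group sizes. Pairs contribute at most $2n$ to $\sum_\ell\nu_\ell^2$, and unmatched sets contribute at most $n$ in expectation. A fixed guess makes
$$\beta n+\sum_\ell \alpha_\ell\sigma_\ell+O(k)$$
errors on the blocks, for coefficients satisfying $|\alpha_\ell|\le\nu_\ell/2$. Apply the maximal inequality for sub-Gaussian variables to a list of at most $2^{nR_E}$ guesses, and then Jensen's inequality. This gives
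$$n\Delta_n\ge\beta n-\sqrt{2\,(nR_E\ln2)\cdot\tfrac{3n}4}-O(k)\ge n\big(\beta-\sqrt{2R_E}\big)-O(k).$$
Letting $n\to\infty$ completes the proof. ∎
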